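\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Optimal placement of many point sources in a two-dimensional elliptic equation with exponential nonlinearity:\\ the sharp asymptotic law under remote observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
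\maketitle

\begin{abstract}
We consider a sparse tracking problem for $-\Delta y+e^y-1=f_0+\sum_{i=1}^k\eta_i\delta_{x_i}$ in a smooth planar domain, where both the masses and the positions are optimized. The positions range over a compact set with real-analytic boundary, $f_0$ is H\"older continuous near this set, and the state is observed away from it. We prove that the optimal value exceeds that of the problem over all measures by $(C+o(1))k^{-3}$, and we compute $C$ explicitly. The constant vanishes exactly when some optimal measure is nonpositive. Otherwise, we also determine the limiting distribution of the optimal positions along every convergent sequence of optimal controls. No convexity, uniqueness or second-order condition is assumed. The proof rests on a structure theorem for the problem over all measures: each local minimizer is an absolutely continuous source on the boundary of the control set minus a finite sum of Dirac masses.
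\end{abstract}

\section{Introduction}

Elliptic equations that combine an exponential nonlinearity with Dirac masses describe conformal metrics with conical points, abelian Higgs vortices, and charges in Poisson--Boltzmann theory. In the plane, the equation with absorption $e^y-1$ is solvable precisely when no point carries a mass larger than $4\pi$ \cite{Vaz}.

In optimal control, Dirac masses model actuators or unknown sources. Choosing their positions is a nonconvex task. It is customary to replace it by a problem over all measures with a total variation cost, in the expectation that the minimizers will again be sparse \cite{CCK}. Two questions then arise. What do the optimal measures look like? And if only $k$ point sources are available, where should they be put, and how much is lost?

For linear equations, Casas, Clason and Kunisch \cite{CCK} approximated optimal measures by Dirac masses at the nodes of a mesh; see also Pieper and Vexler \cite{PV}. Wachsmuth and Walter \cite{WW} developed a second-order theory at finitely supported minimizers. For semilinear equations, Casas and Kunisch \cite{CK} derived optimality conditions under polynomial growth, and Ponce and Wilmet \cite{PW} proved existence without a growth condition. These two papers also show that bounded targets give bounded optimal states when control and observation act on the whole domain.

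Point sources at prescribed positions were studied by Ot\'arola \cite{Ota} under polynomial growth and by Nhu \cite{Nhu} for the exponential nonlinearity. The latter work, which is our starting point, gives first-order conditions for the masses below $4\pi$. Nhu, Son, Sang and Duy \cite{NSSD} obtained second-order necessary conditions for countably many prescribed points. To our knowledge, neither question above has been answered for this equation.

In this paper we keep the state equation and the control cost of \cite{Nhu} and let the points move in a compact set $K$ with analytic boundary. Unlike in \cite{Nhu}, the state is observed only away from $K$, as in source identification. Let $J_k$ be the optimal value with at most $k$ points, $J_\infty$ the optimal value over all measures on $K$, and $\kappa$ the weight of the control cost. We show that every optimal measure has the form $\rho\,ds-\sum_jc_j\delta_{\xi_j}$, with $\rho\ge0$ on $\partial K$ and a finite sum, and that
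\[
\lim_{k\to\infty}k^3(J_k-J_\infty)=\frac{\kappa\,\zeta(3)}{32\pi^3}\,
\min\Big(\int_{\partial K}e^{\bar y/4}\rho^{1/2}\,ds\Big)^4 .
\]
Here $\zeta$ is the Riemann zeta function, and the minimum runs over all optimal measures and their states $\bar y$. When the minimum is positive, the integrand, after normalization, is the limiting density of the optimal positions.

Laws of this type go back to Zador and to Bucklew and Wise in quantization theory; see \cite{GL}, and \cite{BJR,BSV} for location problems. From that literature we take the treatment of a small remainder in the upper bound and the localization of the lower bound. In our problem, the measure to be approximated is an unknown minimizer of a nonconvex functional. We study it through a fourth-order thin obstacle problem for the adjoint state, related to those in \cite{CF,Sch}. Its singular part is excluded by an inequality in the gaps of its support, in the spirit of convexity arguments for equilibrium measures \cite{ST}. A penalized auxiliary problem then takes the place of a second-order condition. The sharp constant comes from the linear programming method for energy bounds \cite{CoKu}, applied with nonnegative weights as in \cite[Chap.~5]{Mon}.

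Section~\ref{sec:main} states the problem and the main results. Section~\ref{sec:aux} collects facts on the state equation and on logarithmic potentials. The optimality system is derived and analyzed in Section~\ref{sec:os}, and the main results are proved in Section~\ref{sec:proofs}. Two appendices contain the quadrature estimates and the function used in the linear programming bound.

\paragraph{Notation.}
We identify $\R^2$ with $\mathbb C$ and $\R$ with the real axis. We write $B_r(x)$ for open discs, $D_r=B_r(0)$ and $I_r=(-r,r)$. The mean of $v$ over $\partial B_r(x)$ is $\mean{v}_{x,r}$, and $\norm{v}_{x,r}=\mean{v^2}_{x,r}^{1/2}$. The space $\M(K)$ of finite signed measures on $K$ carries the total variation norm, and $\wto$ denotes weak-star convergence. The Dirichlet Green operator of $-\Delta$ in $\Omega$ is $G$, and
\[
U\lambda(x)=\frac1{2\pi}\int\log\frac1{|x-\xi|}\,d\lambda(\xi),\qquad
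\widehat\lambda(\xi)=\int e^{-2\pi i x\cdot\xi}\,d\lambda(x).
\]
The constants $c,C>0$ may change from line to line.

\section{Problem setting and main results}\label{sec:main}

The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $\Omega\subset\R^2$ is a bounded domain with smooth boundary $\Gamma$. The set $K\subset\Omega$ is compact, and $\Sigma:=\partial K$ is a finite union of disjoint regular real-analytic Jordan curves.
\item[(A2)] $f_0\in L^p(\Omega)$ for some $p>1$, and $f_0$ is H\"older continuous near $K$.
\item[(A3)] $\Omega_o\subset\Omega$ is measurable, $\overline{\Omega_o}\cap K=\emptyset$, $y_d\in L^2(\Omega_o)$, and $\kappa>0$.
\end{itemize}
For example, $K$ may be a closed disc or a circle. Arc length on $\Sigma$ is denoted by $ds$. For $\mu\in\M(K)$, the state equation is
\begin{equation}\label{eq:state}
-\Delta y+(e^y-1)=f_0+\mu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .
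\end{equation}
A solution is a function $y\in W^{1,1}_0(\Omega)$ with $e^y\in L^1(\Omega)$ that satisfies the equation in the sense of distributions.

\begin{proposition}[V\'azquez \cite{Vaz}; see also \cite{BMP}]
Equation \eqref{eq:state} has a solution if and only if $\mu(\{x\})\le4\pi$ for all $x$. The solution is unique.
\end{proposition}

We call such measures \emph{admissible}, denote the solution by $S(\mu)$, and set
\[
J(\mu)=\tfrac12\norm{S(\mu)-y_d}^2_{L^2(\Omega_o)}+\kappa\norm{\mu}.
\]
We compare the problems
\begin{align}
J_k&=\inf\Big\{J(\nu)\ \Big|\ \nu=\sum_{i=1}^k\eta_i\delta_{x_i}\text{ admissible},\ \eta_i\in\R,\ x_i\in K\Big\},\tag{P$_k$}\label{Pk}\\
J_\infty&=\inf\{J(\mu)\mid \mu\in\M(K)\text{ admissible}\}.\tag{P$_\infty$}\label{Pinf}
\end{align}
Both infima are attained; see Lemma~\ref{lem:compact}. Local minimizers of \eqref{Pinf} are understood with respect to the total variation norm.

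\begin{theorem}\label{thm:structure}
Assume {\rm(A1)--(A3)}. Let $\bar\mu$ be a local minimizer of \eqref{Pinf} and let $E=\supp\bar\mu^+$. Then $E\subset\Sigma$ and
\begin{equation}\label{eq:structure}
\bar\mu=\rho\,ds-\sum_{j=1}^{n_0}c_j\delta_{\xi_j},\qquad 0\le n_0<\infty,\quad c_j>0,\quad \xi_j\in\Sigma\setminus E .
\end{equation}
The density $\rho\ge0$ belongs to $L^1(\Sigma)$. It is locally H\"older continuous on the interior $E^\circ$ of $E$ relative to $\Sigma$ and vanishes outside $E^\circ$. The state $\bar y=S(\bar\mu)$ is bounded above and is continuous except at the points $\xi_j$.
\end{theorem}

We may therefore define
\[
\LL(\bar\mu)=\int_\Sigma e^{\bar y/4}\rho^{1/2}\,ds,\qquad
\LL_*=\inf\{\LL(\bar\mu)\mid J(\bar\mu)=J_\infty\},\qquad
c_*=\frac{\kappa\,\zeta(3)}{32\pi^3}.
\]
Our main result is the following.

\begin{theorem}\label{thm:law}
Assume {\rm(A1)--(A3)}. Then the infimum $\LL_*$ is attained, and
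\begin{equation}\label{eq:law}
\lim_{k\to\infty}k^3(J_k-J_\infty)=c_*\LL_*^4 .
\end{equation}
Let $\nu_k$ be global minimizers of \eqref{Pk}. They form a bounded sequence. If $\nu_k\wto\bar\mu$ along a subsequence, then $J(\bar\mu)=J_\infty$ and $\LL(\bar\mu)=\LL_*$. If moreover $\LL_*>0$, then, along the same subsequence,
\begin{equation}\label{eq:density}
\nn_k:=\frac1k\sum_{x\in\supp\nu_k}\delta_x\ \wto\ \frac1{\LL_*}\,e^{\bar y/4}\rho^{1/2}\,ds .
\end{equation}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}.

\begin{remark}
There are exactly two cases. If some global minimizer of \eqref{Pinf} is nonpositive, then $J_k=J_\infty$ for large $k$, by \eqref{eq:structure}. Otherwise $\LL_*>0$. The second case occurs, for instance, if $y_d\ge S(0)$ on $\Omega_o$, with strict inequality on a set of positive measure, and $\kappa$ is small. Indeed, then $J(\mu)\ge J(0)$ for all $\mu\le0$. The adjoint state of $\mu=0$ is positive, so $\mu=0$ violates \eqref{eq:kkt} below for small $\kappa$.
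\end{remark}

\begin{remark}
Suppose that $e^y-1$ is replaced by $y$. Then the adjoint state is analytic near $K$, and optimal measures are finitely supported unless it is constant on a component of $\Sigma$. Apart from this exception, the loss in \eqref{eq:law} is an effect of the nonlinearity.
\end{remark}

\section{Auxiliary results on the state equation and on logarithmic potentials}\label{sec:aux}

We use three standard facts. The first two follow from Kato's inequality and linear theory \cite[App.~4.B]{BMP}. The third is the local form of the Brezis--Merle inequality \cite{BM}.
\begin{itemize}
\item[(F1)] $S$ preserves order, and $S(0)\in C(\overline\Omega)$. For $\mu$ in a bounded set of admissible measures, $e^{S(\mu)}$ is bounded in $L^1(\Omega)$ and $S(\mu)$ lies in a compact subset of $L^q(\Omega)$ for every $q<\infty$.
\item[(F2)] Let $z\in W^{1,1}_0(\Omega)$ solve $-\Delta z+bz=\lambda$, where $b\ge0$, $bz\in L^1(\Omega)$, and $\lambda$ is a finite measure. Then $-G\lambda^-\le z\le G\lambda^+$, and $z^\pm$ are subharmonic outside $\supp\lambda$. This applies to $z=S(\nu)-S(\mu)$ with $\lambda=\nu-\mu$. In particular, $S(\mu)\le S(0)+G\mu^+$.
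\item[(F3)] Let $0\le\lambda_n\wto\lambda$ in $\M(K)$, $q\ge1$, and $q\lambda(\{x\})<4\pi$. Then $e^{G\lambda_n}$ is bounded in $L^q$ on a neighborhood of $x$, uniformly for large $n$.
\end{itemize}
The next lemma is a version of the reduced-limit argument of \cite{MP,PW}.

\begin{lemma}\label{lem:compact}
Let $\mu_n$ be admissible, $\mu_n^+\wto\alpha$ and $\mu_n^-\wto\beta$. Along a subsequence, $S(\mu_n)\to S(\alpha-\tau-\beta)$ in every $L^q(\Omega)$, $q<\infty$, where $0\le\tau\le\alpha$ and $\tau$ is carried by $\{x\mid\alpha(\{x\})\ge4\pi\}$.

Consequently, \eqref{Pk} and \eqref{Pinf} have global minimizers. Every minimizing sequence of \eqref{Pinf} has a subsequence with $\mu_n^\pm\wto\bar\mu^\pm$ and $S(\mu_n)\to S(\bar\mu)$ in every such $L^q(\Omega)$, where $\bar\mu$ is a global minimizer.
\end{lemma}

\begin{proof}
Let $y_n=S(\mu_n)\le Y_n=S(\mu_n^+)$. By (F1), we may assume that $y_n\to y$ and $Y_n\to Y$ in every $L^q$ and a.e., and that $e^{y_n}\wto e^y+\tau$ and $e^{Y_n}\wto e^Y+\tau'$. Fatou's lemma gives $0\le\tau\le\tau'$. By (F2) and (F3), $\tau'$ is carried by the stated finite set. Moreover,
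\[
S(0)\le Y=G[f_0+1-e^Y+\alpha-\tau'],\qquad
\lim_{r\to0}\frac{2\pi\mean{Y}_{x,r}}{\log(1/r)}=(\alpha-\tau')(\{x\}).
\]
Hence $\tau'\le\alpha$. Passing to the limit in \eqref{eq:state} gives $y=S(\alpha-\tau-\beta)$.

Minimizing sequences are bounded, and $\norm{\alpha-\tau-\beta}\le\norm\alpha+\norm\beta=\lim\norm{\mu_n}$. If each $\mu_n$ is supported in at most $k$ points, so is $\alpha+\beta$. This proves existence. For a minimizing sequence the last inequality is an equality, which forces $\tau=0$ and $\alpha\perp\beta$.
\end{proof}

Let $\lambda$ be a finite measure with bounded support. Put $t_r(\varrho)=\min\{r/\varrho,\varrho/r\}$, $t_r(0)=0$, and
\[
\varepsilon_n(x,r)=\int t_r(|\xi-x|)^n\,d|\lambda|(\xi).
\]
The Fourier series of the logarithm gives
\begin{equation}\label{eq:fourier}
U\lambda(x+re^{i\theta})-\mean{U\lambda}_{x,r}
=\frac1{2\pi}\int\sum_{n\ge1}\frac{t_r(|\xi-x|)^n}{n}\cos n\big(\theta-\arg(\xi-x)\big)\,d\lambda(\xi).
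\end{equation}

\begin{lemma}\label{lem:circle}
For every $x$, we have $\varepsilon_1(x,r)\to0$ as $r\to0$, and
\begin{equation}\label{eq:dini}
\int_0^\delta\varepsilon_1(x,r)\frac{dr}r\le2\int_{\xi\ne x}\min\Big\{1,\frac\delta{|\xi-x|}\Big\}\,d|\lambda|(\xi).
\end{equation}
If $|\lambda|(\R^2\setminus\{x\})\le1$, then $\norm{\exp(U\lambda-\mean{U\lambda}_{x,r})-1}_{x,r}\le C\varepsilon_1(x,r)$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
The first two claims follow from dominated convergence and Fubini's theorem. Let $w$ be the function in \eqref{eq:fourier}. The series there is a translate of $L_t(\theta)=-\log|1-te^{i\theta}|$ with $t\in[0,1]$. We have $\norm{L_t}_{L^4}\le Ct$, and $\int e^{2|L_t|/\pi}d\theta\le C$ because $2/\pi<1$. Minkowski's inequality gives $\mean{w^4}^{1/4}\le C\varepsilon_1$, and Jensen's inequality gives $\mean{e^{4|w|}}\le C$. Now use $|e^w-1|\le|w|e^{|w|}$.
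\end{proof}

\section{Optimality system}\label{sec:os}

\subsection{First-order conditions}

Let $\mu$ be admissible, $y=S(\mu)$, and $g=\one_{\Omega_o}(y_d-y)$. The adjoint state, taken with the sign opposite to that in \cite{Nhu}, solves
\[
-\Delta\psi+e^y\psi=g\ \text{ in }\Omega,\qquad\psi=0\ \text{ on }\Gamma .
\]
To construct it, solve with the coefficient $\min\{e^y,n\}$ and the right-hand sides $g^\pm$, and take the decreasing limits as in \cite{OP}. This gives a bounded solution with $G[e^y|\psi|]\le G|g|\le C$ everywhere. We use the representative $\psi=Gg-G[e^y\psi]$. It is a difference of bounded superharmonic functions, so
\begin{equation}\label{eq:lebesgue}
\norm{\psi-\psi(x)}_{x,r}\to0\quad\text{as }r\to0,\quad\text{for every }x\in\Omega .
\end{equation}

\begin{lemma}\label{lem:identity}
For every admissible $\nu$ and $z=S(\nu)-y$,
\begin{equation}\label{eq:identity}
J(\nu)-J(\mu)=\kappa\norm\nu-\kappa\norm\mu-\int\psi\,d(\nu-\mu)
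+\frac12\norm z^2_{L^2(\Omega_o)}+\int_\Omega\psi e^y(e^z-1-z)\,dx .
\end{equation}
\end{lemma}

\begin{proof}
We have $z=G[\nu-\mu-e^y(e^z-1)]$. Since $G[|g|+e^y|\psi|]$ is bounded, Fubini's theorem gives
\[
\int z(g-e^y\psi)\,dx=\int\psi\,d(\nu-\mu)-\int\psi e^y(e^z-1)\,dx .
\]
The difference of the tracking terms is $\frac12\norm z^2_{L^2(\Omega_o)}-\int gz\,dx$, and \eqref{eq:identity} follows.
\end{proof}

\begin{proposition}\label{prop:kkt}
Let $\mu$ be a local minimizer of \eqref{Pinf}. Then $e^y\in L^q(\Omega)$ for some $q>1$, $\psi$ is continuous, $\supp\mu\subset\Sigma$, and
\begin{equation}\label{eq:kkt}
|\psi|\le\kappa\ \text{ on }K,\qquad\psi=\pm\kappa\ \text{ on }\supp\mu^\pm .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: Variations.} Let $A$ be the finite set of points with $\mu(\{x\})=4\pi$. Let $\lambda\in\M(K)$ be nonpositive, or nonnegative with compact support in $K\setminus A$. Then $\nu=\mu+t\lambda$ is admissible for small $t>0$, and $|z|\le tG|\lambda|$.

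The last two terms of \eqref{eq:identity} are $o(t)$. For $\lambda\le0$, this follows by dominated convergence, since $0\le e^z-1-z\le\min\{|z|,z^2\}$ and $|\psi|e^yG|\lambda|\in L^1$. For $\lambda\ge0$, use $e^z-1-z\le t^2(G\lambda)^2e^{tG\lambda}$ and (F3). Here $e^y\in L^q$ near $\supp\lambda$ for some $q>1$, and $G\lambda$ is bounded elsewhere.

We take $\lambda=\pm\delta_x$ with $x\in K\setminus A$, then restrictions of $-\mu^+$, and then restrictions of $\mu^-$ to compact subsets of $K\setminus A$. This gives
\[
|\psi|\le\kappa\ \text{ on }K\setminus A,\qquad\psi\ge\kappa\quad\mu^+\text{-a.e.},\qquad\psi\le-\kappa\quad\mu^-\text{-a.e.}
\]

\emph{Step 2: $A$ is empty.} Suppose that $x\in A$, so that $\psi(x)\ge\kappa$. The function $\psi^-$ is subharmonic near $x$. By \eqref{eq:lebesgue}, its values on $B_r(x)$ are at most four times its mean over $B_{2r}(x)$, and this mean tends to $0$. Hence $\mu^-=0$ near $x$.

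Lemma~\ref{lem:circle}, applied to the restriction of $-\Delta y$ to a small disc, gives $\norm{e^{y-\mean y_{x,r}}-1}_{x,r}\to0$. Together with \eqref{eq:lebesgue}, this yields $\mean{e^y|\psi|}_{x,r}\ge\frac\kappa2\mean{e^y}_{x,r}$ for small $r$. Since $G[e^y|\psi|](x)<\infty$, we get $G[e^y](x)<\infty$. From $y=G[f_0+1+\mu]-G[e^y]$ we now obtain $\mean y_{x,r}\ge2\log(1/r)-C$. By Jensen's inequality $e^y\notin L^1(\Omega)$, a contradiction.

Thus (F3) gives $e^y\in L^q(\Omega)$ for some $q>1$. So $\psi$ is continuous, and \eqref{eq:kkt} follows. Near a point of $\supp\mu$ we have $\Delta|\psi|=e^y|\psi|>0$. By the strong maximum principle, such a point is not interior to $K$.
\end{proof}

\subsection{The system near the positive part of the control}

Let $x_0\in\Sigma$ with $\psi(x_0)=\kappa$. The arc-length parametrization of $\Sigma$ extends holomorphically. After a dilation, we obtain a map $\Phi$, conformal near $\overline{D_8}$ and with arbitrarily small image, such that $\Phi(0)=x_0$, $\Phi(D_8)\cap\Sigma=\Phi(I_8)$, and $|\Phi'|$ is constant on $I_8$. We call $\Phi$ a \emph{chart}.

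Replace $y$ by $y\circ\Phi+2\log|\Phi'|$ and $\psi$ by $\psi\circ\Phi$. Let $\sigma$ be the pull-back of $\mu$ to $D_8$, and let $f=|\Phi'|^2(1+f_0\circ\Phi)$. Then
\begin{equation}\label{eq:local}
\left\{
\begin{aligned}
&-\Delta y+e^y=f+\sigma,\qquad\Delta\psi=V:=e^y\psi,\qquad\psi\ge\kappa/2\qquad\text{in }D_8,\\
&\sigma\ge0\text{ is carried by }I_8,\qquad\psi\le\kappa\text{ on }I_8,\qquad\psi=\kappa\text{ on }I_8\cap\supp\sigma .
\end{aligned}\right.
\end{equation}
A \emph{local solution} is a triple $(y,\psi,\sigma)$ satisfying \eqref{eq:local}, with $\sigma$ finite, $\psi$ bounded and continuous, $e^y\in L^q(D_8)$ for some $q>1$, and $f$ H\"older continuous. Restricting to a smaller disc centered on the axis and rescaling gives another local solution. We write
\[
u=U\sigma,\qquad a=y-u+\log\psi,\qquad\text{so that}\qquad V=e^{u+a}.
\]
Since $\Delta(y-u)$ and $\Delta\psi$ belong to $L^q$, we have $a,\psi,f\in C^\gamma(\overline{D_7})$ for some $\gamma\in(0,1)$. Thus $V$ is defined at every point, with values in $(0,\infty]$. From now on $\varepsilon_n$ refers to $\lambda=\sigma$, and
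\[
\omega_x(r)=\varepsilon_1(x,r)+r^\gamma,\qquad d_\delta(x)=\int_0^\delta\omega_x(r)\frac{dr}r,\qquad m(\delta)=\sup_x\sigma(B_\delta(x)).
\]
A family of local solutions is called \emph{uniform} if $\norm\sigma\le1$, the functions $a,\psi,f$ are bounded in $C^\gamma(\overline{D_7})$, and $m(\delta)\to0$ as $\delta\to0$, uniformly in the family. By \eqref{eq:dini}, $d_\delta(x)\to0$ for each $x$. In a uniform family, this convergence is uniform in $x$ and in the member.

\begin{lemma}\label{lem:bounded}
The measure $\sigma$ of a local solution has no atoms. In particular, a single local solution with $\norm\sigma\le1$ is a uniform family. In a uniform family,
\[
\norm u_{L^\infty(D_5)}+\norm\psi_{C^{1,1}(D_3)}+\norm a_{C^{1,1}(D_3)}\le C .
\]
Moreover, each $u$ is continuous in $D_3$, and the restrictions of $u$ to $D_3\cap\supp\sigma$ have a common modulus of continuity.
\end{lemma}

\begin{proof}
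\emph{Step 1: Boundedness.} Let $x\in\overline{D_6}$ satisfy $\sigma(D_8\setminus\{x\})\le1$. The function $W(r)=\exp(a(x)+\mean u_{x,r})$ increases to $V(x)$ as $r\downarrow0$. By Lemma~\ref{lem:circle},
\begin{equation}\label{eq:VW}
\norm{V-W(r)}_{x,r}\le CW(r)\,\omega_x(r),\qquad0<r\le1 .
\end{equation}
For $\delta\le1$, the function $\psi+U(V\one_{B_\delta(x)})$ is bounded and harmonic in $B_\delta(x)$. Hence, for real $0<s<\delta/2$,
\[
\psi(x+s)+\psi(x-s)-2\psi(x)\ge\frac1{2\pi}\int_{D_\delta}\log\Big|1-\frac{s^2}{\xi^2}\Big|\,V(x+\xi)\,d\xi-C_\delta s^2 .
\]
On $|\xi|=r$, the kernel has mean $2\log^+(s/r)$. Its $L^2$ norm there is at most $C(1+\log(s/r))$ for $r\le s$, and at most $Cs^2/r^2$ for $r\ge s$. If $V$ is replaced by $W$, the first term on the right becomes
\[
T(s)=2\int_0^s\log(s/r)\,W(r)\,r\,dr\ge\tfrac12s^2W(s).
\]
This is finite, since $W(r)\le C\mean V_{x,r}$ and $V\in L^q$. As $W$ is nonincreasing, we also have $\int_0^sW(r)r\,dr\le T(s)$. So, by \eqref{eq:VW}, the error of the replacement is at most $C_1T(s)(\sup_{r\le s}\omega_x(r)+d_\delta(x))$.

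Fix $\delta$ with $C_1d_\delta(x)\le\frac12$. If $x\in\supp\sigma$, the second difference is nonpositive. Letting $s\to0$ then gives $V(x)\le4C_\delta$. In particular, $\sigma(\{x\})=0$. The hypothesis of this step can be arranged at any point of $I_8$ by rescaling, so $\sigma$ has no atoms.

In a uniform family, $V$ is bounded in $L^2(D_7)$ by Jensen's inequality, and $\delta$ and $C_\delta$ can be chosen uniformly. Thus $u\le C$ on $\overline{D_6}\cap\supp\sigma$. A logarithmic potential of a nonnegative measure attains its supremum, possibly as a limit, on the support \cite[Thm.~3.1.4]{Ran}. Applying this to $\sigma|_{\overline{D_6}}$ gives $|u|\le C$ in $D_5$.

\emph{Step 2: Second derivatives.} Now $V$ is bounded in $D_5$, so $\psi$ is bounded in $C^{1,\gamma}(\overline{D_4})$. Also,
\[
\Delta a=2V/\psi-f-|\nabla\log\psi|^2 .
\]
Let $w\in\{\psi,a\}$ and $F=\Delta w$. Then $F$ is bounded in $D_4$, and \eqref{eq:VW} gives
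\begin{equation}\label{eq:Fosc}
\norm{F-\mean F_{x,r}}_{x,r}\le C\omega_x(r),\qquad x\in D_3,\ 0<r\le1 .
\end{equation}
Let $H_\delta(x)$ be the Hessian at $x$ of the harmonic function $w+U(F\one_{B_\delta(x)})$. For fixed $\delta$, it is bounded and Lipschitz in $x\in D_3$, uniformly in the family. The second derivatives of $\log|\xi|$ have mean zero on circles. So \eqref{eq:Fosc} gives $|H_\delta(x)-H_{\delta'}(x)|\le Cd_\delta(x)$ for $\delta'<\delta$.

Therefore $H=\lim_{\delta\to0}H_\delta$ is bounded and has a common modulus of continuity. By the Calder\'on--Zygmund formula, $D^2w=\frac12F\,\mathrm{Id}+H$ a.e. This proves the $C^{1,1}$ bounds.

\emph{Step 3: Continuity.} Take $w=\psi$ and $x\in D_3\cap\supp\sigma$. By \eqref{eq:VW} and the boundedness of $V$, the point $x$ is an $L^4$-Lebesgue point of $D^2\psi$. By Morrey's inequality, $\psi$ has a second-order Taylor expansion at $x$ with Hessian $\frac12V(x)\mathrm{Id}+H(x)$. Since $\sigma$ has no atoms, $x$ is a limit of other real points at which $\psi=\kappa$. Hence $V(x)=-2H_{11}(x)$.

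This gives the modulus of continuity of $u=\log V-a$ on the support. A potential whose restriction to the support is continuous at a point is itself continuous there \cite[Thm.~3.1.3]{Ran}. (This principle is used in the same way in \cite{CF}.) So $u$ is continuous in $D_3$.
\end{proof}

A \emph{gap} is a bounded component of $\R\setminus\supp\sigma$. The next lemma says that there is little mass near a short gap.

\begin{lemma}\label{lem:gap}
For every uniform family there is a constant $C$ such that each gap with closure in $I_2$ contains a point $x$ with
\[
M(x):=\int\frac{d\sigma(\xi)}{(\xi-x)^2}\le C .
\]
\end{lemma}

\begin{proof}
Outside $\supp\sigma$, Schauder theory gives $V\in C^{2,\gamma}$ and $\psi\in C^{4,\gamma}$. On a gap, $\psi-\kappa\le0$, and this function vanishes with its first derivative at both ends. The remainder formula for cubic Hermite interpolation gives a point of the gap where $\partial_1^4\psi\le0$. It therefore suffices to prove
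\begin{equation}\label{eq:fourth}
\partial_1^4\psi(x)\ge cM(x)-C\qquad\text{for all }x\in I_2\setminus\supp\sigma .
\end{equation}
Fix such an $x$ and drop it from the notation. With $\partial=\frac12(\partial_1-i\partial_2)$, we have
\begin{equation}\label{eq:split}
\partial_1^4\psi=2\operatorname{Re}\partial^4\psi+\tfrac78\partial_1^2V-\tfrac18\partial_2^2V .
\end{equation}
At $x$ we have $\partial_2u=0$ and $\partial_1^2u=-\partial_2^2u=M/(2\pi)$. Since $V=e^{u+a}$ and $(\partial_1u+\partial_1a)^2\ge0$, Lemma~\ref{lem:bounded} gives
\begin{equation}\label{eq:localpart}
\tfrac78\partial_1^2V(x)-\tfrac18\partial_2^2V(x)\ge\frac{V(x)M}{2\pi}-C .
\end{equation}

To estimate the first term of \eqref{eq:split}, put $[v](r)=\frac1\pi\int_0^{2\pi}v(x+re^{i\theta})\cos4\theta\,d\theta$. Green's formula in $B_1(x)$ reads
\begin{equation}\label{eq:mode4}
[w](r)=r^4[w](1)-\frac18\int_0^1\big(t_r(\varrho)^4-(r\varrho)^4\big)[\Delta w](\varrho)\,\varrho\,d\varrho .
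\end{equation}
Take $w=\psi$, divide by $r^4$, and let $r\to0$. Since $[V](\varrho)=O(\varrho^{2+\gamma})$, dominated convergence gives
\begin{equation}\label{eq:d4}
2\operatorname{Re}\partial^4\psi(x)=24[\psi](1)-3\int_0^1(r^{-3}-r^5)[V](r)\,dr\ge-3\int_0^1r^{-3}[V](r)\,dr-C .
\end{equation}
We note that
\begin{equation}\label{eq:moments}
\int_0^\infty r^{-3}t_r(\varrho)^4\,dr=\frac2{3\varrho^2},\qquad\int_0^\infty r^{-3}t_r(\varrho)^3\,dr=\frac6{5\varrho^2}.
\end{equation}
Taking $w=a$ in \eqref{eq:mode4} and using \eqref{eq:Fosc} and \eqref{eq:moments}, we get
\begin{equation}\label{eq:amode}
\int_0^1r^{-3}\big|[a](r)\big|\,dr\le C+Cd_1(x)\le C .
\end{equation}

On $\partial B_r(x)$, write $V=W(r)e^{v_1+v_2}$. Here $v_1$ is the sum of the first Fourier mode of $u$ and the linear term of the Taylor expansion of $a$ at $x$. The function $v_2$ is the sum of the higher modes of $u$ and the Taylor remainder of $a$. Both are uniformly bounded, and \eqref{eq:fourier} gives
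\[
|v_1|\le C(\varepsilon_1+r),\qquad\norm{v_2}_{x,r}\le C(\varepsilon_2+r^2),\qquad[v_2]=\frac{\varepsilon_4}{8\pi}+[a].
\]
The last identity holds because $x$ and $\supp\sigma$ lie on the axis. The functions $1$, $v_1$ and $v_1^2$ have no fourth mode. By Taylor's formula and Young's inequality,
\[
\big|e^{v_1+v_2}-1-v_1-v_2-\tfrac12v_1^2\big|\le C\big(|v_1|^3+|v_2|^{3/2}\big).
\]
Let $0<\delta\le1$. Splitting $\sigma$ along $\partial B_\delta(x)$ and using H\"older's inequality on the inner part gives $\varepsilon_1^3+\varepsilon_2^{3/2}\le C(m(\delta)^{1/2}\varepsilon_3+r^3\delta^{-3})$. Since $W(r)\le V(x)$, we obtain
\[
[V](r)\le\frac{V(x)}{8\pi}\varepsilon_4+C\big(|[a]|+m(\delta)^{1/2}\varepsilon_3+r^3\delta^{-3}\big).
\]
Insert this into \eqref{eq:d4}, and use \eqref{eq:moments} and \eqref{eq:amode}. The main term contributes at least $-V(x)M/(4\pi)$. With \eqref{eq:split} and \eqref{eq:localpart}, we arrive at
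\[
\partial_1^4\psi(x)\ge\Big(\frac{V(x)}{4\pi}-Cm(\delta)^{1/2}\Big)M-C\delta^{-3},
\]
where $C$ does not depend on $\delta$. Since $V\ge c$, a small $\delta$ gives \eqref{eq:fourth}.
\end{proof}

\begin{lemma}\label{lem:interior}
For every uniform family there are $r_0,C>0$ with the following property. If $I_1\subset\supp\sigma$, then $|\nabla u|\le C$ in $D_{r_0}$, and $\sigma$ has a density $\rho$ on $I_{r_0}$ with $\norm\rho_{C^{1/2}(I_{r_0})}\le C$.
\end{lemma}

\begin{proof}
The potential $u$ is even in $x_2$ and harmonic off the axis. By Lemma~\ref{lem:bounded}, it is bounded and has equicontinuous boundary values on $I_1$. Hence the family is equicontinuous at $0$. Being bounded and superharmonic, $u$ is also bounded in $H^1(D_2)$. Put
\[
\Psi(x)=\tfrac12\big(\psi(x)+\psi(\bar x)\big)-\kappa,\qquad\tilde a(x)=\log\tfrac12\big(e^{a(x)}+e^{a(\bar x)}\big).
\]
Then $\tilde V:=\Delta\Psi=e^{u+\tilde a}$. The function $\Psi$ is bounded in $H^3(D_1)\cap C^{1,1}(D_1)$, and $\Psi=\partial_2\Psi=0$ on $I_1$. In the upper half disc $D_1^+$,
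\[
\dv(\tilde V^{-1}\nabla\Delta\Psi)=\Delta\tilde a\in L^\infty .
\]
Fix a smooth domain $Q$ with $D^+_{1/2}\subset Q\subset D_1^+$. For $1<q<\infty$, the operator $\Delta^2$ is an isomorphism from $W^{3,q}\cap W_0^{2,q}(Q)$ onto $W^{-1,q}(Q)$, and from $W^{4,q}\cap W_0^{2,q}(Q)$ onto $L^q(Q)$; see \cite{ADN} and \cite[Sect.~2.5]{GGS}.

Let $b=\tilde V(0)/\tilde V$ in $D_r$ and $b=1$ elsewhere. For a small $r$, common to the family, $b$ is so close to $1$ that $\dv(b\nabla\Delta\,\cdot\,)$ is an isomorphism between the first pair of spaces for both $q=2$ and $q=8$. For a cutoff $\chi\in C_c^\infty(D_r)$,
\[
\dv\big(b\nabla\Delta(\chi\Psi)\big)=\tilde V(0)\chi\Delta\tilde a+b\nabla\chi\cdot\nabla\Delta\Psi+\dv(bX),
\]
where $X$ contains derivatives of $\Psi$ of order at most two. The right-hand side is bounded in $W^{-1,8}(Q)$, because $L^2(Q)\subset W^{-1,8}(Q)$. Hence $\Psi$ is bounded in $W^{3,8}$, and $\nabla u$ in $L^8$, on a smaller half disc.

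There, $\Delta^2\Psi=\tilde V(|\nabla(u+\tilde a)|^2+\Delta\tilde a)$ is bounded in $L^4$. A second cutoff gives a bound for $\Psi$ in $W^{4,4}\subset C^{3,1/2}$ near $0$. So $u=\log\Delta\Psi-\tilde a$ is bounded in $C^{1,1/2}(\overline{D_{r_0}^+})$ for some $r_0>0$, and $\rho=-2\partial_2u(\cdot,0^+)$.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

We denote the adjoint state of $\bar\mu$ by $\bar\psi$.

\subsection{Proof of Theorem~\ref{thm:structure}}

\begin{proof}
By Proposition~\ref{prop:kkt}, the sets $E$ and $F=\supp\bar\mu^-$ are disjoint compact subsets of $\Sigma$.

\emph{Step 1: The positive part.} By Lemma~\ref{lem:bounded}, each point of $E$ has a chart with $\norm\sigma\le1$, and $G\bar\mu^+$ is continuous. Hence $\bar y$ is bounded above and is continuous outside $F$.

In such a chart, let $x\in I_1$ be a boundary point of $\supp\sigma$ in $\R$. Apart from countably many points, which carry no mass, $x$ is the limit of a sequence of gaps shrinking to it. Lemma~\ref{lem:gap} and Fatou's lemma give $M(x)<\infty$, so $\sigma(B_r(x))=O(r^2)$. The set of points of $\R$ with this property is $\sigma$-null. Thus $\bar\mu^+$ is carried by $E^\circ$. Lemma~\ref{lem:interior}, applied in charts at the points of $E^\circ$, gives the density $\rho$.

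\emph{Step 2: The negative part.} Let $\lambda=\theta\bar\mu^-$ with $\theta\in L^\infty(\bar\mu^-)$. Let $z_\lambda$ solve $-\Delta z+e^{\bar y}z=\lambda$ with zero boundary values. For $\nu=\bar\mu+t\lambda$ and small $t>0$, the first three terms on the right of \eqref{eq:identity} cancel, by \eqref{eq:kkt}.

The difference $z_t=S(\nu)-\bar y$ satisfies $|z_t|\le tG|\lambda|$. By (F3), $e^{z_t}-1-z_t=O(t^2)$ in $L^2$, so (F2) gives $\norm{z_t/t-z_\lambda}_{L^\infty}\to0$. Dividing \eqref{eq:identity} by $t^2$ and letting $t\to0$, we get
\begin{equation}\label{eq:second}
\int_\Omega(\one_{\Omega_o}+\bar\psi e^{\bar y})\,z_\lambda^2\,dx\ge0 .
\end{equation}
Choose an open set $Q$ with $F\subset Q\Subset\{\bar\psi<0\}\setminus\overline{\Omega_o}$. Since $|z_\lambda|$ is subharmonic outside $F$, we have $\sup_{\Omega\setminus Q}|z_\lambda|\le\max_{\partial Q}|z_\lambda|$. So \eqref{eq:second} implies
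\[
\int_Q|\bar\psi|e^{\bar y}z_\lambda^2\,dx\le C\max_{\partial Q}z_\lambda^2 .
\]
In particular, the map $\lambda\mapsto z_\lambda|_{\partial Q}$ is injective. The weight $|\bar\psi|e^{\bar y}$ is bounded below near $\partial Q$. Interior estimates therefore bound the $C^1$ norm of $z_\lambda$ near $\partial Q$ by $C\max_{\partial Q}|z_\lambda|$.

By the Arzel\`a--Ascoli theorem, the range of this map is a subspace of $C(\partial Q)$ whose unit ball is precompact. It is thus finite-dimensional. Hence $L^\infty(\bar\mu^-)$ is finite-dimensional, and $F$ is finite.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
If $J(\bar\mu)=J_\infty$, then $\limsup_{k\to\infty}k^3(J_k-J_\infty)\le c_*\LL(\bar\mu)^4$.
\end{proposition}

\begin{proof}
If $\rho=0$, then $J_k=J_\infty$ for $k\ge n_0$. So let $\rho\ne0$, and fix a small $\epsilon>0$.

\emph{Step 1: Construction.} By Theorem~\ref{thm:structure}, there are finitely many disjoint short closed arcs $\Sigma_j\subset\{\rho>0\}$, of lengths $\ell_j$, with the following properties. If $\rho_j=\min_{\Sigma_j}\rho$ and $v_j=\max_{\Sigma_j}e^{\bar y}$, then
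\[
\mu':=\bar\mu^+-\sum_j\rho_j\one_{\Sigma_j}ds\ \text{ has mass at most }\epsilon^2,\qquad
L:=\sum_jv_j^{1/4}\rho_j^{1/2}\ell_j\le\LL(\bar\mu)+\epsilon .
\]
Divide $\Sigma_j$ into $n_j=\lfloor(1-2\epsilon)k\,v_j^{1/4}\rho_j^{1/2}\ell_j/L\rfloor$ equal arcs. Move the mass of $\rho_j\,ds$ on each of them to its midpoint.

For large $k$, we can also divide $\Sigma$ into at most $\epsilon k/2$ arcs of length at most $C/(\epsilon k)$ and of $\mu'$-mass at most $C\epsilon/k$, with $C$ depending only on $\Sigma$. Replace the restriction of $\mu'$ to each arc by two nonnegative masses at the extreme points of its support, keeping the mass and the barycenter in arc length.

Let $\nu_k^+$ be the sum of all these point masses, and let $\nu_k=\nu_k^+-\bar\mu^-$. For large $k$, this measure is admissible and has at most $k$ atoms. Also, $\supp\nu_k^+\subset E$ and $\nu_k^+\wto\bar\mu^+$.

\emph{Step 2: The linear potential.} Write $w=G(\nu_k^+-\bar\mu^+)=\sum_jw_j+w'$ according to the construction. Lemma~\ref{lem:quad} gives
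\begin{equation}\label{eq:wq}
\norm w_{L^q}\le C_{q,\epsilon}\,k^{-1-1/q}\quad(1<q<\infty),\qquad\norm{w'}_{L^2}\le C\epsilon^{1/2}k^{-3/2}.
\end{equation}
By Lemma~\ref{lem:midpoint}, the measures $k^3w_j^2\,dx$ concentrate on $\Sigma_j$, and their total masses tend to $\frac{\zeta(3)}{16\pi^3}\rho_j^2\ell_j^4\lim(k/n_j)^3$. The weight $\one_{\Omega_o}+\bar\psi e^{\bar y}$ is bounded. It is continuous near $\Sigma_j$ and at most $\kappa v_j$ on $\Sigma_j$. Hence
\begin{equation}\label{eq:wlimit}
\limsup_{k\to\infty}\frac{k^3}2\int_\Omega(\one_{\Omega_o}+\bar\psi e^{\bar y})\,w^2\,dx\le\frac{c_*L^4}{(1-2\epsilon)^3}+C\epsilon^{1/2},
\end{equation}
with $C$ independent of $\epsilon$.

\emph{Step 3: The nonlinear terms.} Since $\bar\mu^+$ has no atoms, (F3) shows that $e^{|w|}$ is bounded in $L^{12}(\Omega)$ for large $k$. For $z=S(\nu_k)-\bar y$, we have
\[
-\Delta(z-w)+e^{\bar y}(e^z-e^w)=-e^{\bar y}(e^w-1).
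\]
By (F2) and \eqref{eq:wq},
\[
\norm{z-w}_{L^\infty}\le C\norm{e^w-1}_{L^{4/3}}\le C\norm w_{L^{3/2}}=O(k^{-5/3}).
\]
Also, $\int|z|^3e^{|z|}dx\le C\norm z_{L^6}^3=O(k^{-7/2})$. The first three terms on the right of \eqref{eq:identity} cancel, by \eqref{eq:kkt}. Therefore
\[
J(\nu_k)-J_\infty=\frac12\int_\Omega(\one_{\Omega_o}+\bar\psi e^{\bar y})\,w^2\,dx+o(k^{-3}).
\]
We conclude by using \eqref{eq:wlimit} and letting $\epsilon\to0$.
\end{proof}

\subsection{The lower bound}

From now on, $\nu_k$ denotes a global minimizer of \eqref{Pk}. By Proposition~\ref{prop:upper}, $J(\nu_k)-J_\infty=O(k^{-3})$. By Lemma~\ref{lem:compact}, every subsequence has a further subsequence along which
\begin{equation}\label{eq:subseq}
\nu_k^\pm\wto\bar\mu^\pm,\qquad S(\nu_k)\to\bar y\ \text{ in }L^q(\Omega)\ \ (q<\infty),\qquad\nn_k\wto\nn ,
\end{equation}
where $J(\bar\mu)=J_\infty$ and $\norm\nn\le1$. We write $\nn'$ for the density of the absolutely continuous part of $\nn$ with respect to $ds$.

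\begin{proposition}\label{prop:lower}
Along a subsequence satisfying \eqref{eq:subseq},
\[
\liminf_{k\to\infty}k^3(J_k-J_\infty)\ge c_*\int_{\{\rho>0\}}\frac{e^{\bar y}\rho^2}{(\nn')^3}\,ds .
\]
\end{proposition}

\begin{proof}
We may assume that $\rho\ne0$ and that the lower limit is a limit. Without a second-order condition, we have no rate for the convergence of $\nu_k$ to $\bar\mu$. We therefore compare $\nu_k$ with the minimizer of a penalized problem.

\emph{Step 1: The penalized problem.} Choose open sets with
\[
E\subset O\Subset O'\Subset\{\bar\psi>\kappa/2\}\setminus\overline{\Omega_o},
\]
and a neighborhood $N\Subset\Omega\setminus\overline O$ of $\partial O'$. Put $K'=K\cap\overline O$. If two admissible measures agree outside $K'$, the modulus of the difference $z$ of their states is subharmonic there. So there is a constant $C_0$, depending only on these sets, with
\begin{equation}\label{eq:far}
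\norm z_{L^\infty(\Omega\setminus O')}\le C_0\norm z_{L^2(N)} .
\end{equation}
Fix $R>C_0^2\norm{\bar\psi e^{\bar y}}_{L^1(\Omega)}$. Let $\mu_k$ minimize
\[
J(\mu)+R\norm{S(\mu)-S(\nu_k)}^2_{L^2(N)}
\]
among the admissible measures that agree with $\nu_k$ outside $K'$. For large $k$, all atoms of $\nu_k^+$ are smaller than $4\pi$, so Lemma~\ref{lem:compact} shows that $\mu_k$ exists. Put $y_k=S(\mu_k)$ and $z_k=S(\nu_k)-y_k$.

Since $\nu_k$ is a competitor, $(\mu_k)$ is a minimizing sequence for $J$, and $z_k\to0$ in $L^2(N)$. Let $\tilde\mu$ be a limit of $(\mu_k)$ given by Lemma~\ref{lem:compact}. It agrees with $\bar\mu$ outside $K'$, and $z=S(\tilde\mu)-\bar y$ vanishes on $N$. By \eqref{eq:far}, $z=0$ outside $O'$. Then \eqref{eq:identity} and \eqref{eq:kkt} give
\[
0=J(\tilde\mu)-J(\bar\mu)\ge\int_{O'}\bar\psi e^{\bar y}(e^z-1-z)\,dx .
\]
So $z=0$ and $\tilde\mu=\bar\mu$. Thus $\mu_k^\pm\wto\bar\mu^\pm$. By (F3), both $e^{y_k}$ and $e^{S(\nu_k)}$ tend to $e^{\bar y}$ in every $L^q(\Omega)$, $q<\infty$.

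The adjoint state $\psi_k$ of the penalized problem has the right-hand side $\one_{\Omega_o}(y_d-y_k)+2R\one_Nz_k$. Hence $\psi_k\to\bar\psi$ uniformly in $\Omega$ and in $C^1_{\rm loc}(O)$. Identity \eqref{eq:identity} holds for the penalized functional, with the additional term $R\norm z^2_{L^2(N)}$ on the right. The proof of Proposition~\ref{prop:kkt} applies with $A=\emptyset$ and with variations supported in $K'$. It shows that
\begin{itemize}
\item $|\psi_k|\le\kappa$ on $K'$;
\item $\mu_k|_{K'}\ge0$, and $\psi_k=\kappa$ on its support;
\item $O\cap\supp\mu_k\subset\Sigma$.
\end{itemize}
Now apply the identity at $\mu_k$ with $\nu=\nu_k$. By \eqref{eq:far} and the choice of $R$, the term $R\norm{z_k}^2_{L^2(N)}$ dominates the integral over $\Omega\setminus O'$ for large $k$. The penalized minimum is at least $J_\infty$, so
\begin{equation}\label{eq:defect}
J_k-J_\infty\ge\int_{K'}\big(\kappa\,d|\nu_k|-\psi_k\,d\nu_k\big)+\int_{O'}\psi_ke^{y_k}(e^{z_k}-1-z_k)\,dx .
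\end{equation}
Both integrands are nonnegative. Along a further subsequence,
\[
k^3\psi_ke^{y_k}(e^{z_k}-1-z_k)\one_{O'}\,dx\wto\ee,\qquad\norm\ee\le\lim k^3(J_k-J_\infty).
\]
Let $\ee'$ be the density of the absolutely continuous part of $\ee$ with respect to $ds$. It remains to prove that
\begin{equation}\label{eq:pointwise}
\ee'\,(\nn')^3\ge c_*e^{\bar y}\rho^2\qquad\text{a.e. on }\{\rho>0\}.
\end{equation}

\emph{Step 2: Regularity of $\mu_k$.} Fix a point with $\rho>0$. Take a chart at this point, with image compactly contained in $O$, in which $\bar\mu$ has mass less than $1$ and a continuous density that is bounded below by a positive constant. We work in this chart and keep the same letters. Both sides of \eqref{eq:pointwise} are multiplied by the constant $|\Phi'|^4$.

For large $k$, the triples $(y_k,\psi_k,\mu_k)$ are local solutions with mass at most $1$. They form a uniform family. Indeed, the H\"older bounds follow from Step 1 and interior estimates. Also, $m(\delta)\to0$ uniformly, because the measures $\mu_k$ and their limit have no atoms in the chart.

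We claim that $I_1\subset\supp\mu_k$ for large $k$. The support eventually meets both $(-\frac32,-1)$ and $(1,\frac32)$. So otherwise there would be gaps in $I_{3/2}$ for infinitely many $k$. Lemma~\ref{lem:gap} and lower semicontinuity would give a point $x\in\overline{I_{3/2}}$ with $\int\rho(s)(s-x)^{-2}ds<\infty$, which is impossible.

By Lemma~\ref{lem:interior} and the Arzel\`a--Ascoli theorem, there is $r>0$ such that $\mu_k=\rho_k\,ds$ in $D_r$ and
\[
\rho_k\to\rho\ \text{ uniformly on }I_r,\qquad y_k\to\bar y,\quad\psi_ke^{y_k}\to V:=\bar\psi e^{\bar y}\ \text{ uniformly on }D_r .
\]
If $K$ contains one side of the axis, Hopf's lemma gives $\partial_2\bar\psi(0)\ne0$. After decreasing $r$, we therefore have $\kappa/2\le\psi_k\le\kappa-c|x_2|$ on $K\cap D_r$ for large $k$. So \eqref{eq:defect} implies
\begin{equation}\label{eq:offaxis}
\nu_k^-(D_r)+\int_{D_r}|x_2|\,d\nu_k^+=O(k^{-3}).
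\end{equation}

\emph{Step 3: Reduction to a quadratic problem on the line.} Let $B\Subset D_r$ be a disc centered on the axis, let $I=B\cap\R$, and let $\theta>\nn(\overline B)$. Let $\tilde\nu_k$ be the orthogonal projection of $\nu_k^+|_B$ onto the axis. For large $k$ it has at most $\theta k$ atoms, and $\tilde\nu_k\wto\rho\one_I\,ds$.

Put $p_k=U(\nu_k|_B-\tilde\nu_k)$. Since $U$ maps $L^2(B)$ boundedly into $C^{2/3}(\overline B)$, duality, H\"older's inequality and \eqref{eq:offaxis} give $\norm{p_k}_{L^2(B)}=O(k^{-2})$. The function $w_k=z_k-p_k$ tends to $0$ in $L^2(B)$ and solves
\[
-\Delta w_k=\tilde\nu_k-\rho_k\,ds-e^{y_k}(e^{z_k}-1)\quad\text{in }B .
\]
The densities $\rho_k$ are bounded, and the last term is bounded in $L^2$. So $w_k$ is the sum of a superharmonic function and a member of an equicontinuous family.

Fix $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$. The mean value inequality gives positive numbers $\epsilon_k\to0$ with $w_k\ge-\epsilon_k$ on $\supp\chi$. There, $\hat z_k=\max\{z_k,-\epsilon_k\}$ satisfies
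\[
|\hat z_k-w_k|\le|p_k|,\qquad e^{z_k}-1-z_k\ge\tfrac12e^{-\epsilon_k}\hat z_k^2 .
\]
Consequently,
\begin{equation}\label{eq:L2upper}
\limsup_{k\to\infty}k^3\int_{\supp\chi}w_k^2\,dx\le\frac{2\,\ee(\overline B)}{\min_{\overline B}V}.
\end{equation}
It follows that $\norm{e^{z_k}-1}_{L^1(\supp\chi)}=O(k^{-3/2})$. Since $L^1(\R^2)\subset H^{-3/2}(\R^2)$, we can write
\[
-\Delta(\chi w_k)=\tau_k+F_k,\qquad\tau_k=\chi(\tilde\nu_k-\rho_k\,ds),\qquad\norm{F_k}_{H^{-3/2}(\R^2)}=O(k^{-3/2}).
\]
The measure $\tau_k$ lies on the axis, so its Fourier transform depends only on $\xi_1$. We have
\begin{equation}\label{eq:trace}
\int_\R\frac{d\xi_2}{(4\pi^2|\xi|^2)^2}=\frac1{32\pi^3|\xi_1|^3}.
\end{equation}
Plancherel's theorem, restricted to $|\xi_1|\ge T\ge1$, now gives
\begin{equation}\label{eq:L2lower}
\norm{\chi w_k}_{L^2}\ge\Big(\frac1{32\pi^3}\int_{|t|\ge T}\frac{|\widehat{\tau_k}(t)|^2}{|t|^3}\,dt\Big)^{1/2}-CT^{-1/2}k^{-3/2}.
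\end{equation}

\emph{Step 4: The linear programming bound.} Let $\phi$ be the function of Lemma~\ref{lem:lp}, and put $h=|I|/(\theta k)$ and $\phi_h=h^{-1}\phi(\cdot/h)$. Then $|t|^{-3}\ge h^3\widehat\phi(ht)$. Since $\tau_k\wto0$, the transform $\widehat{\tau_k}$ tends to $0$ uniformly on $[-T,T]$. Hence
\[
h^{-3}\int_{|t|\ge T}\frac{|\widehat{\tau_k}(t)|^2}{|t|^3}\,dt\ge\iint\phi_h(s-s')\,d\tau_k(s)\,d\tau_k(s')-o(1).
\]
Expand the double integral. In the term that is quadratic in $\chi\tilde\nu_k$, we may drop the off-diagonal pairs, because $\phi\ge0$ and $\tilde\nu_k\ge0$. By the Cauchy--Schwarz inequality, the diagonal contributes at least
\[
\frac{\phi(0)}{h\,\theta k}\Big(\int\chi\,d\tilde\nu_k\Big)^2\longrightarrow\frac{\phi(0)}{|I|}\Big(\int_I\chi\rho\,ds\Big)^2 .
\]
Since $\phi_h*(\chi\rho_k)\to\widehat\phi(0)\chi\rho$ uniformly, the sum of the other terms tends to $-\widehat\phi(0)\int_I\chi^2\rho^2\,ds$.

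We combine this with \eqref{eq:L2upper} and \eqref{eq:L2lower}. Then we let $T\to\infty$, $\chi\uparrow\one_B$ and $\theta\downarrow\nn(\overline B)$, in this order. The result is
\[
\frac{\ee(\overline B)}{|I|}\Big(\frac{\nn(\overline B)}{|I|}\Big)^3\ge\frac{\min_{\overline B}V}{64\pi^3}
\Big[\phi(0)\Big(\frac1{|I|}\int_I\rho\,ds\Big)^2-\frac{\widehat\phi(0)}{|I|}\int_I\rho^2\,ds\Big].
\]
Finally, shrink $B$ to its center and apply the Lebesgue--Besicovitch differentiation theorem with respect to length measure on the axis. Since $V=\kappa e^{\bar y}$ on $I_r$ and $\phi(0)-\widehat\phi(0)=2\zeta(3)$, we obtain \eqref{eq:pointwise} on $I_r$. Countably many such intervals cover $\{\rho>0\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
The sequence $(\nu_k)$ is bounded because $\kappa\norm{\nu_k}\le J(0)$. Take any subsequence satisfying \eqref{eq:subseq}. By Propositions~\ref{prop:upper} and~\ref{prop:lower}, the number $Z=\int_{\{\rho>0\}}e^{\bar y}\rho^2(\nn')^{-3}ds$ is finite. H\"older's inequality gives
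\begin{equation}\label{eq:holder}
\LL(\bar\mu)^4\le Z\Big(\int_{\{\rho>0\}}\nn'\,ds\Big)^3\le Z .
\end{equation}
Along this subsequence, we therefore have
\[
c_*\LL_*^4\le c_*\LL(\bar\mu)^4\le c_*Z\le\liminf k^3(J_k-J_\infty)\le\limsup k^3(J_k-J_\infty)\le c_*\LL_*^4 .
\]
Every subsequence has a further subsequence of this kind. This proves \eqref{eq:law}, the equality $\LL(\bar\mu)=\LL_*$, and the attainment of $\LL_*$.

If $\LL_*>0$, equality holds throughout \eqref{eq:holder}. So $\nn'$ has integral $1$ over $\{\rho>0\}$ and is proportional to $e^{\bar y/4}\rho^{1/2}$ there. Since $\norm\nn\le1$, this determines $\nn$ and proves \eqref{eq:density}.
\end{proof}

\section{Conclusions}

For a control set with analytic boundary and an observation region separated from it, optimal measures consist of an absolutely continuous source on the boundary and finitely many point sinks. With $k$ optimally placed points, the loss is $(c_*\LL_*^4+o(1))k^{-3}$. If there are several optimal measures, the problems with finitely many points select those that minimize $\LL$. If $\LL_*>0$, the points are distributed according to $e^{\bar y/4}\rho^{1/2}$. Our results do not cover observation on the control set, and they do not decide whether $E$ has finitely many components.

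\appendix

\section{Potentials of quadrature errors}

The first estimate follows the method of Birman and Solomyak \cite{BS}.

\begin{lemma}\label{lem:quad}
Let $A_1,\dots,A_n\subset\Sigma$ be closed arcs with disjoint interiors and sufficiently small lengths $h_i$. Let $\tau_i$ be a measure on $A_i$ that annihilates the affine functions of arc length. Then, for $1<q<\infty$,
\[
\Big\|G\sum_i\tau_i\Big\|_{L^q(\Omega)}\le C_q\Big(\sum_i\norm{\tau_i}^qh_i^2\Big)^{1/q}.
\]
\end{lemma}

\begin{proof}
Let $g\in L^{q'}(\Omega)$, and let $v$ be $Gg$ written in tubular coordinates along $\Sigma$. Then $\norm v_{W^{2,q'}}\le C\norm g_{L^{q'}}$. In these coordinates, the squares $Q_i=A_i\times[0,h_i]$ have disjoint interiors. By the Bramble--Hilbert lemma and the embedding $W^{2,q'}\subset C$,
\[
\Big|\int v\,d\tau_i\Big|\le C\norm{\tau_i}\,h_i^{2/q}\,\norm{D^2v}_{L^{q'}(Q_i)} .
\]
Sum over $i$, and use H\"older's inequality and duality.
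\end{proof}

\begin{lemma}\label{lem:midpoint}
Let $A\subset\Sigma$ be a closed arc of length $\ell$ with distinct endpoints. Divide it into $n$ equal arcs with midpoints $x_i$, and let $\tau_n=\frac\ell n\sum_i\delta_{x_i}-\one_A\,ds$. Then $G\tau_n=O(n^{-2})$ uniformly outside each neighborhood of $A$, and
\[
\lim_{n\to\infty}n^3\norm{G\tau_n}^2_{L^2(\Omega)}=\frac{\zeta(3)}{16\pi^3}\,\ell^4 .
\]
\end{lemma}

\begin{proof}
The first claim is the error bound of the midpoint rule. Extend the arc-length parametrization of $A$ to a conformal map $\Phi$ near $[0,\ell]$, and let $\tau$ be the pull-back of $\tau_n$. In these coordinates, the Green function differs from the logarithmic kernel by a smooth function. Hence $(G\tau_n)\circ\Phi=U\tau+O(n^{-2})$ near $[0,\ell]$.

Away from this segment, $|U\tau(x)|\le Cn^{-2}(1+|x|)^{-2}$, and on it $|\Phi'|=1$. So it suffices to compute $\norm{U\tau}^2_{L^2(\R^2)}$. With $h=\ell/n$, Plancherel's theorem and \eqref{eq:trace} give
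\[
\norm{U\tau}^2_{L^2(\R^2)}=\frac1{32\pi^3}\int_\R\frac{|\widehat\tau(t)|^2}{|t|^3}\,dt
=\frac{h^4}{32\pi^3}\int_\R\frac{\sin^2\pi nt}{\sin^2\pi t}\Big(1-\frac{\sin\pi t}{\pi t}\Big)^2\frac{dt}{|t|^3}.
\]
The $1$-periodization of $(1-\frac{\sin\pi t}{\pi t})^2|t|^{-3}$ is continuous and equals $2\zeta(3)$ at $0$. By Fej\'er's theorem, the last integral is $(2\zeta(3)+o(1))n$.
\end{proof}

\section{The auxiliary function of the linear programming bound}

The functions $\phi_t$ below are remainders of Hermite interpolation of the Poisson kernel at the nonzero integers; compare \cite[Sect.~9]{CoKu}.

\begin{lemma}\label{lem:lp}
There is an even, continuous, integrable function $\phi\ge0$ on $\R$ such that
\[
0\le\widehat\phi(\xi)\le|\xi|^{-3}\quad\text{for }\xi\ne0,\qquad\phi(0)-\widehat\phi(0)=2\zeta(3).
\]
\end{lemma}

\begin{proof}
For $t>0$, let $b(t)=\int_{-1}^1(1-|\eta|)e^{t\eta}d\eta=4t^{-2}\sinh^2(t/2)$ and
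\[
\phi_t(s)=\frac1{b(t)}\Big(\frac{\sin\pi s}{\pi s}\Big)^2\frac{2t}{t^2+4\pi^2s^2}.
\]
Then $0\le\phi_t\le\phi_t(0)$. For $\xi\ge0$, the inequality $|\xi-\eta|\ge\xi-\eta$ gives
\[
0\le\widehat{\phi_t}(\xi)=\frac1{b(t)}\int_{-1}^1(1-|\eta|)e^{-t|\xi-\eta|}\,d\eta\le e^{-t\xi}.
\]
Moreover,
\[
\phi_t(0)=\frac t{2\sinh^2(t/2)},\qquad\widehat{\phi_t}(0)=\frac{t-1+e^{-t}}{2\sinh^2(t/2)},\qquad\phi_t(0)-\widehat{\phi_t}(0)=\frac2{e^t-1}.
\]
Set $\phi=\frac12\int_0^\infty t^2\phi_t\,dt$. The integral converges uniformly and in $L^1(\R)$. The claims follow from $\frac12\int_0^\infty t^2e^{-t|\xi|}dt=|\xi|^{-3}$ and $\int_0^\infty t^2(e^t-1)^{-1}dt=2\zeta(3)$.
\end{proof}

\end{document}
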